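\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for the Relative Inexact Proximal Gradient Method with an Explicit Linesearch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bello-Cruz, Gon\c calves, Melo and Mohr proved that their inexact proximal gradient method with an explicit linesearch converges to a minimizer of a composite convex function, with no Lipschitz assumption on the gradient of the smooth term. We give a short and self-contained proof of this theorem under the same hypotheses. The two conditions that define an inexact proximal solution combine into one three-point inequality in which the stepsize does not appear. Averaging this inequality shows that the iterates converge, and passing to the limit in it shows that the limit is optimal. The same inequality yields both complexity results for the method, and improves the bound for an $\eta$-approximate stationary solution from $\mathcal O(1/\eta^2)$ to $\mathcal O(1/\eta)$ iterations.

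\medskip\noindent
\textbf{Keywords} Convex optimization $\cdot$ Full convergence $\cdot$ Linesearch $\cdot$ Proximal gradient method $\cdot$ Relative error rule

\smallskip\noindent
\textbf{Mathematics Subject Classification} 65K05 $\cdot$ 90C25 $\cdot$ 90C30
\end{abstract}

\section{Introduction}

We consider the composite convex problem
\begin{equation}\label{prob}
\min_{x\in\E}\; F(x):=f(x)+g(x)
\end{equation}
on a finite-dimensional Euclidean space $\E$. Here $f:\E\to\R$ is convex and continuously differentiable, and $g:\E\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The set $S_*$ of minimizers is assumed to be nonempty, and $F_*$ is the minimum value.

A proximal gradient step at $x$ minimizes
\begin{equation}\label{subprob}
u\mapsto \inner{\nabla f(x)}{u-x}+g(u)+\tfrac12\|u-x\|^2 .
\end{equation}
When $\nabla f$ is not Lipschitz continuous, the step has to be safeguarded. An \emph{explicit} linesearch does this by backtracking along the segment from $x$ to the computed point, so that \eqref{subprob} is treated once per iteration. Such linesearches were analyzed in Hilbert spaces, with exact subproblem solutions, by Bello Cruz and Nghia \cite{BN} and by Salzo \cite{Salzo}. Bonettini et al.\ \cite{BLPP} allowed inexact solutions and used an Armijo rule on $F$. The IPG-ELS method of Bello-Cruz, Gon\c calves, Melo and Mohr \cite{BGMM} accepts a solution with two residuals, $v$ and $\ve$, subject to a relative error rule, and backtracks on $f$ alone. Their main result \cite[Theorem~5.1]{BGMM} is that the iterates converge to a point of $S_*$ under the assumptions above.

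The proof in \cite{BGMM} derives an inequality between consecutive iterates and deduces quasi-Fej\'er convergence to $S_*$. In that inequality the optimality gap is multiplied by the stepsize, so two different arguments are used to show that an accumulation point is optimal. If the stepsizes stay away from zero along a subsequence, the gaps are summed. If they tend to zero, each residual is shown to vanish, an $\ve$-subgradient of $F$ is constructed, and the closedness of the graph of the $\ve$-subdifferential is invoked.

In this paper we isolate an inequality that holds \emph{before} the stepsize is chosen (Lemma~\ref{lem:three}). The inclusion and the error rule defining an inexact solution are an upper and a lower bound for the same number, and the inequality is obtained by chaining them. It serves both halves of the proof. One application of Jensen's inequality turns it into a monotonicity property, which makes the iterates converge. Since it contains no stepsize, one can then pass to the limit in it, however the stepsizes behave. The proof thus needs no case analysis on the limit of the stepsizes, no series, no separate estimates for the residuals, no quasi-Fej\'er lemma and no closed graph property. It uses no result from \cite{BGMM}.

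The closest earlier argument known to us is that of Bello-Cruz, Melo, Prudente and Serra \cite[Theorem~4.4]{BMPS}. It treats a multiobjective method with exact subproblem solutions and with nonsmooth terms that are continuous on a closed domain. We follow its order: first convergence, by measuring distances to the points whose value lies below that of every iterate, and then optimality of the limit. This device comes from the study of Armijo gradient methods; see \cite{KM}, and also \cite{BGIS,Iusem}. The proof in \cite{BMPS} uses quasi-Fej\'er convergence, distinguishes cases according to the upper limit of the stepsizes, and concludes by continuity of the exact proximal gradient map. The last step does not apply as it stands to IPG-ELS, whose inexact solutions need not depend continuously on the iterate. Our estimate for a rejected stepsize is the standard one, found in both \cite{BGMM} and \cite{BMPS}, and the idea of following objective values at the proximal points rather than at the iterates appears in \cite{Salzo}. What we add is Lemma~\ref{lem:three} and the reduction of the whole analysis to it.

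Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:inexact} proves the three-point inequality. Section~\ref{sec:method} recalls the method and shows that it is well defined. Section~\ref{sec:conv} proves the convergence theorem and then the complexity bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

We write $\dom g:=\{x\in\E\mid g(x)<+\infty\}$. For $\ve\ge0$ and $x\in\dom g$, the $\ve$-subdifferential is
\[
\partial_\ve g(x):=\{w\in\E\mid g(u)\ge g(x)+\inner{w}{u-x}-\ve\ \text{ for all } u\in\E\},
\]
and it is empty for $x\notin\dom g$. Nothing about it is needed beyond this definition.

For $x\in\dom g$, let $m_x$ be the model of $F$ obtained by linearizing $f$ at $x$:
\[
m_x(u):=f(x)+\inner{\nabla f(x)}{u-x}+g(u).
\]
Since $f$ and $g$ are convex,
\begin{equation}\label{model}
m_x \text{ is convex},\qquad m_x\le F,\qquad m_x(x)=F(x).
\end{equation}

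The following notion, taken from \cite{BGMM}, is used only in Theorem~\ref{thm:stat}.

\begin{definition}[Approximate Stationarity]\label{def:stat}
Let $\eta>0$. A point $\tilde x\in\dom g$ is an $\eta$-approximate stationary solution of \eqref{prob}, with residual pair $(w,\ve)$, if $w\in\nabla f(\tilde x)+\partial_\ve g(\tilde x)$ and $\max\{\|w\|,\ve\}\le\eta$.
\end{definition}

\section{Inexact proximal solutions}\label{sec:inexact}

This section recalls the error rule of \cite{BGMM} and extracts the inequality on which the analysis rests. Fix parameters
\[
\tau\in(0,1],\qquad \gamma_1>1,\qquad \gamma_2\ge1,\qquad \alpha\in[0,1-\tau].
\]

\begin{definition}[Inexact Proximal Solution]\label{def:inexact}
A triple $(\tilde x,v,\ve)\in\E\times\E\times\R_+$ is an inexact proximal solution at $x\in\dom g$ if
\begin{gather}
v\in\nabla f(x)+\partial_\ve g(\tilde x)+\tilde x-x,\label{incl}\\
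g(\tilde x-v)-g(\tilde x)-\inner{\nabla f(x)}{v}+\frac{1+\gamma_1}{2}\|v\|^2+(1+\gamma_2)\ve\le\frac{1-\tau-\alpha}{2}\|x-\tilde x\|^2.\label{rule}
\end{gather}
\end{definition}

Such a triple always exists: take the minimizer of \eqref{subprob} with $v=0$ and $\ve=0$. With any such triple we associate
\begin{equation}\label{yr}
y:=\tilde x-v,\qquad r:=\frac{\tau}{2}\|x-\tilde x\|^2+\frac{\gamma_1}{2}\|v\|^2+\gamma_2\ve .
\end{equation}
Note that $\tilde x\in\dom g$ by \eqref{incl}, and then $y\in\dom g$ by \eqref{rule}.

\begin{lemma}[Three-Point Inequality]\label{lem:three}
Every inexact proximal solution at $x$ satisfies
\begin{equation}\label{three}
m_x(y)+r+\tfrac12\|y-u\|^2\le m_x(u)+\tfrac12\|x-u\|^2\qquad\text{for all } u\in\E .
\end{equation}
Moreover,
\begin{equation}\label{rbounds}
\tfrac{\tau}{4}\|y-x\|^2\le r\le\tfrac12\|y-x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(u):=m_x(u)+\frac12\|x-u\|^2-\frac12\|y-u\|^2$. Inequality \eqref{three} follows from the chain
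\[
m_x(y)+r\;\le\;\psi(\tilde x)-\ve\;\le\;\psi(u),
\]
whose two links are \eqref{rule} and \eqref{incl}. Indeed, the first three terms of \eqref{rule} add up to $m_x(y)-m_x(\tilde x)$, so \eqref{rule} and $\alpha\ge0$ give
\[
m_x(y)+r\le m_x(\tilde x)+\tfrac12\|x-\tilde x\|^2-\tfrac12\|v\|^2-\ve=\psi(\tilde x)-\ve .
\]
Next, $\psi-g$ is affine with gradient $p:=\nabla f(x)+y-x$, and \eqref{incl} reads $-p\in\partial_\ve g(\tilde x)$. Hence
\[
\psi(u)-\psi(\tilde x)=g(u)-g(\tilde x)+\inner{p}{u-\tilde x}\ge-\ve .
\]

The upper bound in \eqref{rbounds} is \eqref{three} with $u=y$. The lower bound holds because $\gamma_1\ge\tau$ and $\|y-x\|^2\le2\|x-\tilde x\|^2+2\|v\|^2$.
\end{proof}

\begin{remark}[Related Inequalities]
For the exact minimizer $y$ of \eqref{subprob}, the classical three-point inequality \cite{CT} is \eqref{three} with $\frac12\|y-x\|^2$ in place of $r$. By \eqref{rbounds}, inexactness costs at most a factor $\tau/2$ in this one term. The principle that the estimate should be written at the corrected point $\tilde x-v$, and not at $\tilde x$, underlies the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}.
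\end{remark}

\section{The Inexact Proximal Gradient Method}\label{sec:method}

We now state the method of \cite{BGMM}, unchanged except for the abbreviation $r_k$.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{The IPG-ELS Method}
\begin{enumerate}
\item \textbf{Initialization.} Take $x_0\in\dom g$, $\theta\in(0,1)$, and $\tau,\gamma_1,\gamma_2,\alpha$ as in Section~\ref{sec:inexact}. Put $k=0$.
\item \textbf{Subproblem.} Find an inexact proximal solution $(\tilde x_k,v_k,\ve_k)$ at $x_k$, and define $y_k$ and $r_k$ from it by \eqref{yr}.
\item \textbf{Stopping test.} Stop if $\tilde x_k=x_k$.
\item \textbf{Linesearch.} Let $\beta_k$ be the first $\beta$ in the list $1,\theta,\theta^2,\dots$ for which
\begin{equation}\label{ls}
f\big(x_k+\beta(y_k-x_k)\big)\le f(x_k)+\beta\inner{\nabla f(x_k)}{y_k-x_k}+\beta r_k .
\end{equation}
Put $x_{k+1}:=x_k+\beta_k(y_k-x_k)$, increase $k$ by one, and return to Step~2.
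\end{enumerate}
\end{minipage}}\end{center}

Since $\dom g$ is convex and contains $x_0$ and each $y_k$, it contains all iterates and trial points. We abbreviate $m_k:=m_{x_k}$. The next lemma records what is learned when a trial point is rejected.

\begin{lemma}[Rejected Stepsizes]\label{lem:reject}
If $\beta\in(0,1]$ violates \eqref{ls} and $z:=x_k+\beta(y_k-x_k)$, then
\begin{equation}\label{reject}
0<\tfrac{\tau}{4}\|y_k-x_k\|<\|\nabla f(z)-\nabla f(x_k)\| .
\end{equation}
In particular, Step~4 ends after finitely many trials.
\end{lemma}

\begin{proof}
By \eqref{rbounds}, the failure of \eqref{ls}, and the inequality $f(z)-f(x_k)\le\inner{\nabla f(z)}{z-x_k}$,
\[
\tfrac{\tau}{4}\|y_k-x_k\|^2\le r_k<\frac{f(z)-f(x_k)}{\beta}-\inner{\nabla f(x_k)}{y_k-x_k}\le\inner{\nabla f(z)-\nabla f(x_k)}{y_k-x_k}.
\]
Thus $y_k\ne x_k$, and the Cauchy--Schwarz inequality gives \eqref{reject}. The right-hand side of \eqref{reject} tends to $0$ with $\beta$, so every small enough $\beta$ is accepted.
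\end{proof}

We also check that the method can stop only at a minimizer.

\begin{lemma}[Finite Termination]\label{lem:stop}
If $\tilde x_k=x_k$, then $y_k=x_k$ and $x_k\in S_*$.
\end{lemma}

\begin{proof}
Here $y_k-x_k=-v_k$, so \eqref{yr} and \eqref{rbounds} give $\gamma_1\|v_k\|^2\le2r_k\le\|v_k\|^2$. As $\gamma_1>1$, we get $v_k=0$ and $y_k=x_k$. Then \eqref{three} and \eqref{model} give $F(x_k)\le F(u)$ for all $u$.
\end{proof}

\section{Convergence and Complexity of the IPG-ELS Method}\label{sec:conv}

We first average the three-point inequality along the accepted step. The result is the inequality of \cite[Proposition~5.1]{BGMM} without its term in $\alpha$, which will not be needed.

\begin{proposition}[Averaged Inequality]\label{prop:key}
For every $u\in\dom g$ and every $k$ at which the method does not stop,
\begin{equation}\label{key}
F(x_{k+1})+\tfrac12\|x_{k+1}-u\|^2\le F(x_k)+\tfrac12\|x_k-u\|^2-\beta_k\big[F(x_k)-F(u)\big].
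\end{equation}
\end{proposition}

\begin{proof}
Adding $g(x_{k+1})$ to \eqref{ls} with $\beta=\beta_k$ gives $F(x_{k+1})\le m_k(x_{k+1})+\beta_kr_k$. Since $m_k+\frac12\|\cdot-u\|^2$ is convex and $m_k(x_k)=F(x_k)$, the left-hand side of \eqref{key} is therefore at most
\[
(1-\beta_k)\Big[F(x_k)+\tfrac12\|x_k-u\|^2\Big]+\beta_k\Big[m_k(y_k)+r_k+\tfrac12\|y_k-u\|^2\Big].
\]
By \eqref{three} and $m_k\le F$, the second bracket is at most $F(u)+\frac12\|x_k-u\|^2$.
\end{proof}

We can now prove the main theorem, \cite[Theorem~5.1]{BGMM}. Its only hypotheses are those stated with problem~\eqref{prob}.

\begin{theorem}[Convergence of the Iterates]\label{thm:main}
The IPG-ELS method either stops at a point of $S_*$ or generates a sequence $(x_k)_{k\in\N}$ that converges to a point of $S_*$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:reject} and~\ref{lem:stop}, we may assume that the sequence is infinite.

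\emph{The sequence converges.} By \eqref{key} with $u=x_k$, the values $F(x_k)$ decrease to a limit $\bar F\ge F_*$. If $F(u)\le\bar F$, then \eqref{key} shows that $F(x_k)+\frac12\|x_k-u\|^2$ is nonincreasing, so $\|x_k-u\|$ has a finite limit. Taking $u\in S_*$, we see that $(x_k)_{k\in\N}$ is bounded and has an accumulation point $\bar x$. Lower semicontinuity gives $F(\bar x)\le\bar F$. Hence $\|x_k-\bar x\|$ also has a limit, which must be $0$.

\emph{The limit is optimal.} The points $z_k:=x_k+(x_{k+1}-x_k)/\theta$ tend to $\bar x$ as well. For each $k$, either $\beta_k=1$ and $y_k=x_{k+1}$, or $z_k$ is the last rejected trial point. So, by \eqref{reject} and the continuity of $\nabla f$,
\[
\|y_k-x_k\|\le\|x_{k+1}-x_k\|+\tfrac{4}{\tau}\|\nabla f(z_k)-\nabla f(x_k)\|\longrightarrow0,
\]
and $y_k\to\bar x$. For $u\in S_*$, inequality \eqref{three}, with $r_k\ge0$ and $m_k(u)\le F_*$, gives
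\[
f(x_k)+\inner{\nabla f(x_k)}{y_k-x_k}+g(y_k)\le F_*+\tfrac12\|x_k-u\|^2-\tfrac12\|y_k-u\|^2 .
\]
The right-hand side tends to $F_*$. Since $g$ is lower semicontinuous, the lower limit of the left-hand side is at least $f(\bar x)+g(\bar x)$. Thus $\bar x\in S_*$.
\end{proof}

The rest of the section shows that the complexity results of \cite{BGMM} follow from the same inequalities. The first is \cite[Theorem~5.2]{BGMM}, and it is proved by the same summation. Put
\[
M:=\dist(x_0,S_*)^2+2\big[F(x_0)-F_*\big].
\]

\begin{theorem}[Rate for the Objective Values]\label{thm:rate}
If all stepsizes satisfy $\beta_k\ge\ub>0$, then every iterate satisfies
\[
F(x_k)-F_*\le\frac{M}{2\ub(k+1)} .
\]
\end{theorem}

\begin{proof}
If the method stops at $k$, the left-hand side is $0$. Otherwise, let $u$ be the point of $S_*$ nearest to $x_0$. Summing \eqref{key} and using that the values $F(x_j)$ are nonincreasing, we get
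\[
\ub(k+1)\big[F(x_k)-F_*\big]\le\sum_{j=0}^k\beta_j\big[F(x_j)-F_*\big]\le\frac M2 .\qedhere
\]
\end{proof}

The second result sharpens \cite[Theorem~5.3]{BGMM}, which gives $\mathcal O(1/\eta^2)$ iterations and requires $0<\alpha<1-\tau$. The gain comes from a known device, namely summing the decrease of $F$ over the second half of the iterations only; see Nesterov \cite{Nesterov}.

\begin{theorem}[Complexity of Approximate Stationarity]\label{thm:stat}
The vectors $w_k:=x_k-y_k+\nabla f(\tilde x_k)-\nabla f(x_k)$ satisfy
\begin{equation}\label{w}
w_k\in\nabla f(\tilde x_k)+\partial_{\ve_k}g(\tilde x_k)\subseteq\partial_{\ve_k}F(\tilde x_k).
\end{equation}
Suppose further that $\nabla f$ is $L$-Lipschitz continuous on $\dom g$, with $L>0$. Let $\eta\in(0,1]$ and put
\[
\ub:=\min\Big\{1,\frac{\theta\tau}{4L}\Big\},\qquad C:=1+\frac{L}{\sqrt\tau},\qquad N:=\bigg\lceil\frac{C\sqrt M}{\ub^{3/2}\,\eta}\bigg\rceil .
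\]
Then, for some $k\le2N$, the point $\tilde x_k$ is an $\eta$-approximate stationary solution with residual pair $(w_k,\ve_k)$.
\end{theorem}

\begin{proof}
The membership in \eqref{w} restates \eqref{incl}, and the inclusion follows from the gradient inequality for $f$ at $\tilde x_k$. By \eqref{yr} and \eqref{rbounds}, we have $\tau\|x_k-\tilde x_k\|^2+2\ve_k\le2r_k\le\|y_k-x_k\|^2$. Hence
\[
\|w_k\|\le C\|y_k-x_k\|,\qquad \ve_k\le\tfrac12\|y_k-x_k\|^2,
\]
and it suffices to find $k\le2N$ with $\|y_k-x_k\|\le\eta/C$. If the method stops at some $k\le2N$, this index will do by Lemma~\ref{lem:stop}. Assume that it does not.

By \eqref{reject}, a rejected stepsize exceeds $\tau/(4L)$, so $\beta_k\ge\ub$ for all $k$. Then \eqref{key} with $u=x_k$ gives $\ub^2\|y_k-x_k\|^2\le2[F(x_k)-F(x_{k+1})]$. Summing over $N\le k\le2N$ and applying Theorem~\ref{thm:rate}, we obtain
\[
(N+1)\,\ub^2\min_{N\le k\le2N}\|y_k-x_k\|^2\le2\big[F(x_N)-F_*\big]\le\frac{M}{\ub(N+1)} .
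\]
By the choice of $N$, the minimum is at most $(\eta/C)^2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The relative error rule of the IPG-ELS method preserves the three-point inequality of an exact proximal step, up to a constant factor in one term. This inequality and the standard estimate for a rejected stepsize suffice to prove that the iterates converge to a minimizer, for the full range of parameters and with a merely continuous gradient. They also give the known rate for the objective values and, when the gradient is Lipschitz continuous, an $\mathcal O(1/\eta)$ bound for approximate stationarity. For an infinite sequence of iterates, the convergence proof uses the error rule only through \eqref{three} and the lower bound in \eqref{rbounds}. It therefore applies unchanged to any other rule that produces a pair $(y_k,r_k)$ with these two properties.

\end{document}
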